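# A SHORT PROOF OF THE CLASSIFICATION OF VANISHING ATOM SETS

Claude

*Autonomous unpublished manuscript*

Chan, Chen and Yeung classified the sets of vanishing atoms on a finite ground set by two properties, perfectness and the intersection property. We give a short self-contained proof of their classification, including the characterisations of the sets induced by full conditional independences and by Markov random fields. We also show that a vanishing atom set has a smallest graph representation exactly when it satisfies those instances of the intersection property that involve all the variables.

*Keywords:* full conditional independence, Markov random field, polymatroid, connected set

*Classification:* 62B10, 94A17, 05C40

## 1. INTRODUCTION

Conditional independence among finitely many discrete random variables can be read from their joint entropies, so it makes sense for any polymatroid. A full conditional independence (FCI) is one in which every variable takes part. It holds exactly when certain atoms of the $I$-measure are zero [7, 9]. A list of FCIs therefore determines a set of vanishing atoms. So does an undirected graph, through the FCIs of its Markov random field (MRF). This leads to the question:

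> *Which sets of atoms come from a list of FCIs, which come from a graph, and when is there a smallest graph representing a given set?*

Chan, Chen and Yeung [2] showed that the sets coming from FCIs are the *perfect* ones, and that those coming from graphs are the perfect ones with the *intersection property*. Their main result [2, Theorem 5] classifies all vanishing atom sets accordingly. Their proof quotes its key step on FCIs from [3] and the facts on smallest graphs from [8]. It also establishes the uniqueness of certain components, and it passes from pairs of variables to sets by two successive recursions.

The proof given here imports no result, and needs neither the uniqueness statement nor the two recursions. We identify each atom that does not vanish with a set of variables, called a *live* set. For FCIs, it is enough to choose a suitable partition with as many blocks as possible. For graphs, we join two variables when they form a live pair, and observe two things:

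- perfectness makes every connected set live;
- the intersection property makes every live set connected.

Neither statement needs the hypothesis of the other. The first is immediate, and the second takes one application of the intersection property to a minimal counterexample.

Several ideas are borrowed. Refining a partition by a list of dependencies is Beeri's method for computing a dependency basis [1]. Cutting one side of a separation in two and recombining by intersection is due to Pearl and Paz [6]. Our Proposition 2 is the case of their induction in which all variables take part (see [4, Theorem 3.7]), recast in terms of atoms. One could derive the graph characterisation from their general theory, but that requires checking their other axioms and running inductions over all separation statements. Working with atoms avoids both.

Zelevinsky [10, Proposition 7.3] characterised the families of connected sets of graphs among building sets, using a different condition. The graph of pairs and the division into two inclusions occur in his proof. For the harder inclusion he first constructs an ordering of the set and then uses induction; we need no ordering and no building set hypothesis. We also recall that Matúš [5] used families of connected sets to study independence relations that survive enlarging the conditioning set, as the relations here do. We have not been able to consult that paper to compare proofs. Short known arguments that we repeat for completeness are credited where they appear.

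Section 2 gives the definitions and restates them in terms of live sets. Section 3 proves the characterisations and the classification. Section 4 gives a criterion for the existence of a smallest graph, which decides the alternative left in the third case of the classification.

## 2. BACKGROUND AND PRELIMINARIES

Let $N$ be a finite nonempty set of variables. We write $\bar A$ for $N\setminus A$ and $XY$ for $X\cup Y$. A *polymatroid* is a nondecreasing submodular function $h$ on the subsets of $N$ with $h(\emptyset)=0$. Its *atoms* are the unique numbers $I_h(\wedge S\,|\,\bar S)$, one for each nonempty $S\subseteq N$, such that

$$h(B)=\sum_{S:\ S\cap B\neq\emptyset} I_h(\wedge S\,|\,\bar S)\qquad\text{for all } B\subseteq N .$$

We call $S$ the *support* of the atom. As in [2], an atom is indexed by the complement of its support. Thus a *vanishing atom set* is an arbitrary family $V$ of proper subsets of $N$.

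**Definition 1. (Live and dead sets)** A nonempty set $S\subseteq N$ is *dead* if $\bar S\in V$, and *live* otherwise.

The remaining definitions in this section are those of [2]. Let $X,Y,C$ be pairwise disjoint. The term $I(X\wedge Y|C)$ is the sum of the atoms whose supports avoid $C$ and meet both $X$ and $Y$. The term $I(\wedge X|C)$ is the sum of those whose supports avoid $C$ and contain $X$. A term *vanishes*, written $I_V(\cdot)\equiv0$, if all the supports occurring in it are dead. Hence

$$I_V(X\wedge Y|C)\not\equiv0\iff\text{some live set avoids } C \text{ and meets both } X \text{ and } Y,\tag{1}$$

$$I_V(\wedge X|C)\not\equiv0\iff\text{some live set avoids } C \text{ and contains } X.\tag{2}$$

**Remark 1.** A term vanishes if and only if it is zero for every polymatroid whose atoms in $V$ are zero. Indeed, for a live set $S$, the polymatroid $h(B)=\min\{1,|B\cap S|\}$ has atom $1$ at $S$ and $0$ elsewhere.

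**Definition 2. (FCIs and their atoms)** An FCI $\psi=(B_1\perp\dots\perp B_r\,|\,A)$ consists of pairwise disjoint sets $B_1,\dots,B_r,A$ with union $N$. We say that $\psi$ *splits* $S$ if $S$ avoids $A$ and meets at least two of the $B_i$. For a list $\Psi$ of FCIs, put

$$\mathcal Im(\Psi)=\{\bar S:\ \text{some } \psi\in\Psi \text{ splits } S\}.$$

**Definition 3. (Graph representations)** Graphs are simple and undirected, with vertex set $N$. The list $\mathbb L(G)$ contains the FCI $(W_1\perp\dots\perp W_k\,|\,C)$ whenever the components of $G\setminus C$ are $W_1,\dots,W_k$ with $k\ge2$.

The graph $G$ *represents* $V$ if $\mathcal Im(\mathbb L(G))\subseteq V$, and does so *faithfully* if equality holds. It is the *smallest* graph representing $V$ if it represents $V$ and is a subgraph of every graph that does.

The graph $G_V$ joins distinct variables $x,y$ when $I_V(x\wedge y\,|\,N\setminus\{x,y\})\not\equiv0$.

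**Definition 4. (Perfectness)** $V$ is *perfect* if, for every proper subset $C$ of $N$, the set $\bar C$ has a partition $A_1,\dots,A_k$ such that

1. $I_V(\wedge A_i|C)\not\equiv0$ for all $i$;
2. $I_V(A_i\wedge A_j|C)\equiv0$ for all $i\neq j$.

**Definition 5. (Intersection property)** $V$ has the *intersection property* if, for all pairwise disjoint $X,Y,Z,C$,

$$I_V(X\wedge Z|YC)\equiv0\ \text{ and }\ I_V(Y\wedge Z|XC)\equiv0\quad\Longrightarrow\quad I_V(XY\wedge Z|C)\equiv0.\tag{3}$$

We call a nonempty set *connected* in $G$ if it induces a connected subgraph, and *disconnected* otherwise. We call a partition of a nonempty set $U$ *safe* if every live subset of $U$ lies inside one block.

**Lemma 1. (The definitions in terms of live sets)**

(a) $V$ is perfect if and only if every nonempty $U\subseteq N$ has a safe partition into live blocks.

(b) $\bar S\in\mathcal Im(\mathbb L(G))$ if and only if $S$ is disconnected in $G$. Hence $G$ represents $V$ if and only if every live set is connected in $G$. It does so faithfully if and only if the live sets are exactly the connected sets.

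(c) The edges of $G_V$ are the live pairs.

*Proof.* (a) Put $U=\bar C$. By (1), condition 2 of Definition 4 says that the partition is safe. By (2), condition 1 says that each block is contained in a live subset of $U$. For a safe partition, that subset can only be the block itself.

(b) A disconnected set $S$ is split by the member of $\mathbb L(G)$ with $C=\bar S$. A connected set that avoids $C$ lies in one component of $G\setminus C$, so no member splits it.

(c) Apply (1). □

Part (b) is due to Yeung, Lee and Ye [9]. It is misprinted in [2, Proposition 3], where connected and disconnected are interchanged.

## 3. CHARACTERISATION AND CLASSIFICATION

### 3.1. Lists of FCIs

**Theorem 1.** ([2, Theorems 1 and 2]) $V=\mathcal Im(\Psi)$ for some list $\Psi$ of FCIs if and only if $V$ is perfect.

*Proof.* Let $V=\mathcal Im(\Psi)$, and let $U$ be nonempty. The one-block partition of $U$ is safe, so we may choose a safe partition with as many blocks as possible. Suppose that a block $D$ is dead. Then some $(B_1\perp\dots\perp B_r|A)\in\Psi$ splits $D$, so the nonempty sets $D\cap B_i$ partition $D$ into at least two pieces. A live subset of $D$ avoids $A$ and is not split, so it lies in one piece. Replacing $D$ by its pieces gives a safe partition with more blocks, a contradiction. Thus all blocks are live, and $V$ is perfect by Lemma 1(a).

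Conversely, let $V$ be perfect. As in [2], take for each dead set $U$ a safe partition $A_1,\dots,A_k$ into live blocks, and put $(A_1\perp\dots\perp A_k\,|\,\bar U)$ in $\Psi$. Since $U$ is dead, $k\geq2$, so this FCI splits $U$. Since the partition is safe, it splits no live set. Hence $\mathcal Im(\Psi)=V$. □

### 3.2. Markov random fields

Each of the two properties supplies one inclusion between $V$ and $\mathcal Im(\mathbb L(G_V))$. The first inclusion is [2, Theorem 3], with essentially the same argument.

**Proposition 1. (Connected sets are live)** If $V$ is perfect, then $V\subseteq\mathcal Im(\mathbb L(G_V))$.

*Proof.* A dead set has a safe partition into live blocks, and there must be at least two blocks. Edges of $G_V$ are live pairs, so none joins two blocks. The set is therefore disconnected, and Lemma 1(b) applies. □

**Proposition 2. (Live sets are connected)** If $V$ has the intersection property, then $\mathcal Im(\mathbb L(G_V))\subseteq V$.

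*Proof.* Otherwise some live set is disconnected in $G_V$. Let $S$ be a smallest such set, and put $C=\bar S$. Singletons and live pairs are connected, so $|S|\ge3$. Divide $S$ into two nonempty parts with no edge between them, and cut a part having at least two elements in two. This partitions $S$ into nonempty sets $X,Y,Z$ with no edge between $XY$ and $Z$.

A set that avoids $YC$ and meets both $X$ and $Z$ lies in $XZ$. It is therefore disconnected and smaller than $S$, and hence dead. So $I_V(X\wedge Z|YC)\equiv0$, and symmetrically $I_V(Y\wedge Z|XC)\equiv0$. Now (3) gives $I_V(XY\wedge Z|C)\equiv0$. This contradicts (1), because the live set $S$ avoids $C$ and meets both $XY$ and $Z$. □

The next statement is the classical intersection property of graph separation.

**Proposition 3.** If $V=\mathcal Im(\mathbb L(G))$ for some graph $G$, then $V$ has the intersection property.

*Proof.* The live sets are the connected sets of $G$. If $I_V(XY\wedge Z|C)\not\equiv0$, then by (1) there is a path from $Z$ to $XY$ avoiding $C$. Stop the path at its first vertex in $XY$, which by symmetry we may take to lie in $X$. The vertices of the shortened path form a live set that avoids $YC$ and meets both $X$ and $Z$. Hence $I_V(X\wedge Z|YC)\not\equiv0$. □

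**Theorem 2.** ([2, Section 3.2]) A graph faithfully representing $V$ exists if and only if $V$ is perfect and has the intersection property. That graph is then $G_V$.

*Proof.* Propositions 1 and 2 give sufficiency. Theorem 1 and Proposition 3 give necessity. The edges of a faithful graph are its connected pairs, that is, the live pairs, so the graph is $G_V$. □

### 3.3. Summary

One more fact is needed. Both it and its proof come from [8, Section 2.4].

**Proposition 4. (Smallest graph)** For any $V$, a smallest graph representing $V$ exists if and only if $G_V$ represents $V$. It is then $G_V$.

*Proof.* In a graph representing $V$, every live pair is connected and so is an edge. Thus every such graph contains $G_V$, and $G_V$ is the smallest if it represents $V$.

If $\{x,y\}$ is a dead pair, the complete graph minus the edge $\{x,y\}$ represents $V$, because its only disconnected set is $\{x,y\}$. A smallest graph therefore has no dead pair as an edge, and so equals $G_V$. □

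**Example 1.** Let $N=\{1,2,3\}$.

(a) Let $N$ be the only dead set, as in [2, Example 3]. Then $G_V$ is a triangle and represents $V$. By Proposition 1, $V$ is not perfect, since $N$ is dead but connected.

(b) Let $N$ be the only live set. Then $G_V$ has no edges and does not represent $V$. Again $V$ is not perfect, since $\{1\}$ has no partition into live blocks.

We can now prove the main result of [2].

**Theorem 3. (Classification)** ([2, Theorem 5]) Let $V$ be any vanishing atom set on $N$.

*Case 1: $V$ is perfect and has the intersection property.* Then $V=\mathcal Im(\mathbb L(G_V))$, and $G_V$ is the smallest graph representing $V$.

*Case 2: $V$ is perfect and lacks the intersection property.* Then $V\subsetneq\mathcal Im(\mathbb L(G_V))$, the graph $G_V$ does not represent $V$, and there is no smallest graph representing $V$.

*Case 3: $V$ is not perfect.* Then either $G_V$ is the smallest graph representing $V$, or there is no smallest graph and $G_V$ does not represent $V$. Both possibilities occur.

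*Proof.* Case 1 follows from Propositions 1, 2 and 4.

In Case 2, Proposition 1 gives the inclusion, and Proposition 3 excludes equality. So $G_V$ does not represent $V$, and by Proposition 4 there is no smallest graph.

Case 3 follows from Proposition 4 and Example 1. □

## 4. EXTENSIONS

Proposition 2 does not use perfectness, so it also gives information in Case 3. Call an instance of (3) *full* if $XYZC=N$.

**Theorem 4. (Existence of a smallest graph)** A vanishing atom set $V$, perfect or not, has a smallest graph representation if and only if it satisfies every full instance of (3).

*Proof.* The proof of Proposition 2 uses only a full instance. So if all full instances hold, $G_V$ represents $V$, and it is the smallest graph by Proposition 4.

Conversely, suppose that a smallest graph exists, so that every live set is connected in $G_V$. Let $X,Y,Z,C$ be pairwise disjoint with union $N$, and let $I_V(XY\wedge Z|C)\not\equiv0$. Some live subset of $XYZ$ then meets both $XY$ and $Z$. Being connected, it contains an edge from $Z$ to $XY$, say to $X$. This edge is a live pair avoiding $YC$, so $I_V(X\wedge Z|YC)\not\equiv0$. □

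The word "full" cannot be dropped from Theorem 4.

**Example 2.** Let $N=\{1,2,3,4\}$, and let the live sets be the singletons, $\{1,4\}$, $\{2,4\}$, $\{3,4\}$ and $N$. Then $G_V$ is a star, and it represents $V$. However, $I_V(1\wedge3|2)\equiv0$ and $I_V(2\wedge3|1)\equiv0$, while $I_V(\{1,2\}\wedge3\,|\,\emptyset)\not\equiv0$ because $N$ is live.

## 5. CONCLUSION

In terms of live sets, the classification of [2] rests on two extremal choices. A safe partition with the most blocks shows that lists of FCIs give perfect sets. A smallest disconnected live set shows that the intersection property makes $G_V$ a representation. The second choice does not depend on perfectness, and it also identifies exactly which vanishing atom sets have a smallest graph.
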